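# A Short Convergence Proof for FedProxGrad via Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

`FedProxGrad` is the federated proximal gradient method that Arif et al. (2025) use to train group-fair models. Their main theorem states that, for smooth non-convex objectives, the average squared gradient norm decays at rate $1/T$ down to the noise level. We give a short, self-contained proof. One triangle inequality shows that each client's inexact proximal step is a gradient step with small relative error, and the usual descent argument does the rest.

The published bound needs a correction. It is printed with leading constant $1$, which is false, and the published argument leads to the constant $5$. We prove the theorem with constant $7/6$ and show that no constant below $8/7$ is possible. Our proof also lowers the noise term from $4\sigma^2$ to $\sigma^2/6$ and uses fewer hypotheses.

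## 1 Introduction

A group fairness regularizer couples the data of all clients and is usually non-convex. Arif et al. (2025) handle such regularizers with `FedProxGrad`: the server takes a stochastic gradient step on the regularizer, and the clients take inexact proximal steps on their own losses. Theorem 1 of that paper is the convergence guarantee behind their fair learning method `KFFL`.

To our knowledge, the only previous argument for this theorem is the original one, which adapts the `FedProx` analysis of Li et al. (2020). It introduces the exact minimizers of the local problems and uses strong convexity to bound two moments of the distance between iterates. It then splits the deviation from gradient descent into five terms and estimates each. A later analysis by Arif (2025) treats a variant of the method and *assumes* that each local update is close to a gradient step. Appendix A.1 compares these and other works with ours.

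We show that this closeness can be read directly from the clients' stopping rule. This note makes three contributions.

- We prove the convergence theorem with a single error vector and no auxiliary minimizers. The only fact we use from optimization is the quadratic upper bound for smooth functions.
- The same proof gives a stronger result. It improves both constants delivered by the original argument, drops three of the four step-size restrictions, and allows an additive term in the dissimilarity condition.
- We show that **the bound as printed, with leading constant $1$, is false**. Our constant is within a factor $49/48$ of the best possible one.

## 2 Preliminaries

### 2.1 The Composite Objective

There are $m$ clients, and $\mathbb{E}_i[\cdot]=\frac1m\sum_{i=1}^m[\cdot]$ is the average over them. Given differentiable local losses $\ell^i$ and a differentiable regularizer $\psi$ on $\mathbb{R}^d$, the objective is

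$$F(\boldsymbol\omega)=\mathbb{E}_i\,\ell^i(\boldsymbol\omega)+\psi(\boldsymbol\omega).$$

Section 3 of Arif et al. (2025) writes a sum of the losses, but their proof uses the average, as we do. With the sum, no bound of the stated form holds with a constant independent of $m$ (Appendix A.3).

All norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. If $F$ is $L$-smooth, integrating its gradient along a segment gives

$$F(\boldsymbol\omega-\alpha\mathbf u)\le F(\boldsymbol\omega)-\alpha\langle\nabla F(\boldsymbol\omega),\mathbf u\rangle+\frac{L\alpha^2}{2}\|\mathbf u\|^2. \tag{1}$$

### 2.2 The `FedProxGrad` Algorithm

**Algorithm 1** (`FedProxGrad`; Arif et al., 2025). Fix $\boldsymbol\omega_0$ and a step size $\alpha>0$. For $t=0,\dots,T-1$:

1. The server draws an estimate $\mathbf g_t$ of $\nabla\psi(\boldsymbol\omega_t)$ and broadcasts $\boldsymbol\omega_{t+1/2}=\boldsymbol\omega_t-\alpha\mathbf g_t$.
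2. Client $i$ returns an approximate minimizer $\boldsymbol\omega^i_{t+1}$ of
$$\ell^i_t(\boldsymbol\omega)=\ell^i(\boldsymbol\omega)+\frac1{2\alpha}\|\boldsymbol\omega-\boldsymbol\omega_{t+1/2}\|^2.$$
3. The server sets $\boldsymbol\omega_{t+1}=\mathbb{E}_i\,\boldsymbol\omega^i_{t+1}$.

We write $\mathbb{E}_t[\cdot]=\mathbb{E}[\cdot\mid\boldsymbol\omega_t]$. The conditions on the estimator are

$$\mathbb{E}_t\,\mathbf g_t=\nabla\psi(\boldsymbol\omega_t),\qquad \mathbb{E}_t\|\mathbf g_t-\nabla\psi(\boldsymbol\omega_t)\|^2\le\sigma^2. \tag{2}$$

Local accuracy and heterogeneity are measured as in the original theorem.

**Definition 1** ($\gamma$-suboptimality; Li et al., 2020; Arif et al., 2025). The possibly random output $\boldsymbol\omega^i_{t+1}$ is $\gamma$-suboptimal if

$$\|\nabla\ell^i_t(\boldsymbol\omega^i_{t+1})\|\le\gamma\|\nabla\ell^i_t(\boldsymbol\omega_t)\|.$$

**Definition 2** ($(G,B)$-bounded dissimilarity; Karimireddy et al., 2020). For $G,B\ge0$, the losses have $(G,B)$-bounded dissimilarity if, for every $\boldsymbol\omega$,

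$$\mathbb{E}_i\|\nabla\ell^i(\boldsymbol\omega)+\nabla\psi(\boldsymbol\omega)\|^2\le B^2\|\nabla F(\boldsymbol\omega)\|^2+G^2.$$

## 3 Convergence of `FedProxGrad` in the Non-Convex Setting

**Theorem 1.** *Let the $\ell^i$ and $F$ be $L$-smooth, with $F\ge F^\star$. Suppose that (2) holds, the losses have $(G,B)$-bounded dissimilarity, and every local output is $\gamma$-suboptimal, where*

$$0\le\gamma\le\frac1{8(B+1)},\qquad 0<\alpha\le\frac1{120L(B+1)}. \tag{3}$$

*Then for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla F(\boldsymbol\omega_t)\|^2\le\frac76\cdot\frac{F(\boldsymbol\omega_0)-F^\star}{\alpha T}+\frac{\sigma^2+G^2}{6}. \tag{4}$$

The proof is in Appendix A.2.

Theorem 1 of Arif et al. (2025) makes all of these assumptions. It also requires that $G=0$, that $\psi$ be $L$-smooth, that the $\ell^i$ be $L_-$-weakly convex, and that

$$\alpha<\min\left\{\frac1{20},\ \frac1{2L_-},\ \frac1{120L(B+1)},\ \frac1{5LB^2}\right\}.$$

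We call this full list the *original hypotheses*. The printed conclusion is the case $C=1$ of

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla F(\boldsymbol\omega_t)\|^2\le C\,\frac{F(\boldsymbol\omega_0)-F^\star}{\alpha T}+4\sigma^2. \tag{5}$$

However, the one-round inequality (27) of that paper has decrease $\frac\alpha5\|\nabla F(\boldsymbol\omega_t)\|^2$, so summing it gives $C=5$. The factor $5$ is lost in the final rearrangement. The next result, proved in Appendix A.3, shows that no argument can give $C=1$.

**Proposition 1.** *If (5) always holds under the original hypotheses, then $C\ge8/7$. The value $C=1$ fails even for one client that solves a strongly convex quadratic subproblem exactly.*

Theorem 1 therefore covers the whole original parameter range, with a nearly optimal leading constant. When $\sigma>0$, it also gives the printed inequality for all large $T$.

**Corollary 1.** *Under the original hypotheses, (5) holds with $C=7/6$ for every $T$. It holds with $C=1$ whenever $F(\boldsymbol\omega_0)-F^\star\le23\,\alpha T\sigma^2$.*

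Both claims follow from (4) with $G=0$. The second uses $\frac76x+\frac16\sigma^2\le x+4\sigma^2$ for $x\le23\sigma^2$.

## 4 Conclusions

Under the step-size and accuracy conditions (3), `FedProxGrad` is stochastic gradient descent on $F$ with a small additional error. Bounding that error directly from the stopping rule removes the exact minimizers, the strong convexity estimates and the five-term decomposition from the analysis. It also yields better constants.

**Limitations and Future Work**

Like the original theorem, ours assumes full participation and a fresh regularizer gradient in each round. It does not cover the time-delayed method `KFFL-TD`. We place the best constant in (5) in the interval $[8/7,\,7/6]$ without determining it, and we do not claim that the noise coefficient $1/6$ is optimal.

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

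H. Arif. DS FedProxGrad: Asymptotic stationarity without noise floor in fair federated learning. arXiv:2512.08671, 2025.

H. Arif, K. Murugesan, P.-Y. Chen, and A. Gittens. Group fair federated learning via stochastic kernel regularization. *Transactions on Machine Learning Research*, 2025.

S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

H. Li and P. Richtárik. On the convergence of FedProx with extrapolation and inexact prox. arXiv:2410.01410, 2024.

T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. In *MLSys*, 2020.

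X.-T. Yuan and P. Li. On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond. arXiv:2206.05187, 2022.

## A Appendix

### A.1 Related Works

Viewing a federated proximal method as perturbed gradient descent is an established idea. Li et al. (2020) and Arif et al. (2025) both use it, and they control the perturbation through strong convexity of the local problems. Li & Richtárik (2024) treat inexact extrapolated `FedProx`, for convex losses, as biased gradient descent on Moreau envelopes.

The analysis closest to ours is that of Arif (2025). Its Assumption 4(iii) postulates a relative-error bound of the same form as (6) below, with a tolerance proportional to the step size. It also assumes a bounded regularizer gradient and applies the regularizer step after averaging, so it does not imply the theorem considered here. We derive (6) from Definition 1. We also measure the error against the full local direction $\nabla\ell^i(\boldsymbol\omega_t)+\mathbf g_t$, which lets us apply Definition 2 without any bound on $\nabla\psi$.

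The individual tools in our proof are standard. Comparing an implicit step with an explicit one through a Lipschitz bound is a classical device. The descent and telescoping argument is that of non-convex SGD (Ghadimi & Lan, 2013), and Ajalloeian & Stich (2020) develop it for gradients with relative and additive bias. Our contribution is the direct reduction of `FedProxGrad` to that argument, together with the upper and lower bounds on the constant.

Other analyses change the assumptions or the algorithm. Yuan & Li (2022) study `FedProx` with Lipschitz losses in place of bounded dissimilarity. Dai et al. (2026) combine a relative stopping rule with drift correction in a different composite method.

### A.2 Proof of Theorem 1

The proof has three steps.

- Each client takes a gradient step with small relative error.
- Averaging these steps and applying (1) gives the expected decrease in one round.
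- The decreases telescope.

*Proof.* Set

$$\rho=\frac{\gamma+\alpha L}{1-\alpha L},\qquad \varepsilon=(B+1)\rho,\qquad \theta=\varepsilon+\alpha L.$$

By (3), we have $\alpha L\le\frac1{120}$ and $\varepsilon\le\frac{120}{119}\left(\frac18+\frac1{120}\right)=\frac{16}{119}$. Hence $\theta\le\frac{17}{119}=\frac17$.

**Relative error.** Fix $t$. Let $\mathbf v^i=\nabla\ell^i_t(\boldsymbol\omega_t)=\nabla\ell^i(\boldsymbol\omega_t)+\mathbf g_t$, and define $\mathbf e^i$ by

$$\boldsymbol\omega^i_{t+1}=\boldsymbol\omega_t-\alpha(\mathbf v^i+\mathbf e^i).$$

Evaluating $\nabla\ell^i_t(\boldsymbol\omega)=\nabla\ell^i(\boldsymbol\omega)+\mathbf g_t+(\boldsymbol\omega-\boldsymbol\omega_t)/\alpha$ at this point gives

$$\mathbf e^i=\big[\nabla\ell^i(\boldsymbol\omega^i_{t+1})-\nabla\ell^i(\boldsymbol\omega_t)\big]-\nabla\ell^i_t(\boldsymbol\omega^i_{t+1}).$$

Smoothness bounds the bracket and Definition 1 bounds the last term, so $\|\mathbf e^i\|\le\alpha L(\|\mathbf v^i\|+\|\mathbf e^i\|)+\gamma\|\mathbf v^i\|$. That is,

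$$\|\mathbf e^i\|\le\rho\|\mathbf v^i\|. \tag{6}$$

**Objective decrease.** The server's update is $\boldsymbol\omega_{t+1}=\boldsymbol\omega_t-\alpha(\mathbf v+\mathbf e)$, where $\mathbf v=\mathbb{E}_i\mathbf v^i$ and $\mathbf e=\mathbb{E}_i\mathbf e^i$. Write

$$\mathbf h=\nabla F(\boldsymbol\omega_t),\qquad M^2=\|\mathbf h\|^2+\sigma^2+G^2.$$

By (2), given $\boldsymbol\omega_t$, each $\mathbf v^i$ equals $\nabla\ell^i(\boldsymbol\omega_t)+\nabla\psi(\boldsymbol\omega_t)$ plus the same centered noise, of variance at most $\sigma^2$. Thus $\mathbb{E}_t\mathbf v=\mathbf h$ and $\mathbb{E}_t\|\mathbf v\|^2\le M^2$. Jensen's inequality, (6) and Definition 2 give

$$\mathbb{E}_t\|\mathbf e\|^2\le\rho^2\,\mathbb{E}_i\mathbb{E}_t\|\mathbf v^i\|^2\le\rho^2\big(B^2\|\mathbf h\|^2+G^2+\sigma^2\big)\le\varepsilon^2M^2.$$

Consequently $|\mathbb{E}_t\langle\mathbf h,\mathbf e\rangle|\le\varepsilon M^2$ by Cauchy–Schwarz, and $\mathbb{E}_t\|\mathbf v+\mathbf e\|^2\le(1+\varepsilon)^2M^2\le2M^2$ by Minkowski's inequality. Taking $\mathbf u=\mathbf v+\mathbf e$ in (1), we obtain

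$$\mathbb{E}_tF(\boldsymbol\omega_{t+1})\le F(\boldsymbol\omega_t)-\alpha\|\mathbf h\|^2+\alpha\theta M^2. \tag{7}$$

**Convergence rate.** Substitute the value of $M^2$ in (7) and take expectations. These are finite by induction on $t$, since $F\ge F^\star$ and $\theta<1$. Summing over $t<T$ gives

$$\frac{1-\theta}{T}\sum_{t=0}^{T-1}\mathbb{E}\|\nabla F(\boldsymbol\omega_t)\|^2\le\frac{F(\boldsymbol\omega_0)-F^\star}{\alpha T}+\theta(\sigma^2+G^2).$$

Since $\theta\le\frac17$, this implies (4). $\square$

### A.3 Proof of Proposition 1

*Proof.* We work in dimension one, with $\psi=0$, $g_t=0$, $\sigma=0$ and $\omega_0=1$. Let $\ell^i(\omega)=a_i\omega^2/2$, where $|a_i|=B\ge1$ for all $i$ and $\mathbb{E}_ia_i=1$. Then $F(\omega)=\omega^2/2$, and we may take $F^\star=0$ and $L=L_-=B$. The losses have $(0,B)$-bounded dissimilarity.

For $0\le\gamma\le\frac1{8(B+1)}$ and $0<\alpha<1/B$, let client $i$ return

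$$\omega^i_{t+1}=(1-\alpha\kappa_i)\,\omega_t,\qquad \kappa_i=\frac{a_i-\gamma B}{1+\alpha a_i}.$$

This output is $\gamma$-suboptimal, because $\nabla\ell^i_t(\omega^i_{t+1})=\gamma B\omega_t$ and $\nabla\ell^i_t(\omega_t)=a_i\omega_t$. The original hypotheses therefore hold for all small $\alpha$.

The iterates are $\omega_t=(1-\alpha\kappa)^t$, where $\kappa=\mathbb{E}_i\kappa_i$. As $\alpha\to0$ we have $\kappa\to1-\gamma B>0$, so $0<\alpha\kappa<1$ for small $\alpha$. Multiplying (5) by $2\alpha T$ and letting $T\to\infty$ gives

$$C\ge2\alpha\sum_{t=0}^\infty(1-\alpha\kappa)^{2t}=\frac1{\kappa(1-\alpha\kappa/2)}>\frac1\kappa. \tag{8}$$

**One exact client.** Take $m=1$, $a_1=B=1$ and $\gamma=0$. Then $\kappa=1/(1+\alpha)$, so (8) forces $C>1+\alpha$.

**Heterogeneous clients.** Let $B$ be a positive integer. Take $B+1$ clients with $a_i=B$ and $B-1$ clients with $a_i=-B$, so that $\mathbb{E}_ia_i=1$. Set $\gamma=\frac1{8(B+1)}$. Letting $\alpha\to0$ in (8) gives

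$$C\ge\frac1{1-\gamma B}=\frac{8(B+1)}{7B+8},$$

which tends to $8/7$ as $B\to\infty$. $\square$

**Sum versus average.** The first example has one client, so it refutes $C=1$ under either normalization of $F$. Now copy that client $m$ times and define $F$ by the sum, so that $F(\omega)=m\omega^2/2$ and $L=m$. For a given small $\alpha$ the iterates are unchanged, while $\|\nabla F\|^2$ grows by a factor $m^2$ and $F(\omega_0)$ by a factor $m$. Then (5) forces $C>m$, which is why the objective must be read as an average.
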